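\documentclass[preprint,aps]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\wid}{\operatorname{wd}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Random matrix densities as many body densities of states: hard versus soft edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The density of states of non-interacting subunits is a convolution. We ask which limiting densities of random matrix theory can arise in this way. For a density on a single interval, with a smooth positive profile and soft or hard edges, we prove that the edges alone decide. A hard edge excludes non-interacting subunits: in the large size limit, every bipartition has an interaction at least proportional to the bandwidth of its narrower part. Two soft edges allow any number of subunits, which are unequal and, in our construction, all narrow except one. In particular, the Marchenko--Pastur law of aspect ratio $0<q\le 1$ is a nontrivial convolution if and only if $q<1$.
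\end{abstract}

\maketitle

\section{Introduction}

Take a system of $g$ subunits with Hamiltonian
\begin{equation}
H=\sum_{j=1}^g \mathcal H^{(j)}+V,
\label{ham}
\end{equation}
where $\mathcal H^{(j)}$ acts on the $j$th factor of a tensor product. If the interaction $V$ is negligible, the normalized many body density of states ({\it mdos}) is the convolution of the single body densities ({\it sdos}). For many comparable subunits it is nearly Gaussian in the bulk \cite{brody}. Shukla \cite{shukla} studied the convolution near the spectral edge, for subunits taken from Gaussian, Wishart and Brownian ensembles, and asked when the {\it mdos} keeps the functional form of the {\it sdos}.

Here we follow the convolution in the opposite direction, at the level of limiting densities. One edge cannot reveal whether a system is composite, because the power law $x^{a-1}$ on the half line is proportional to the $g$-fold convolution of $x^{a/g-1}$. A bounded spectrum, however, has two edges, and the same subunits must produce both. This leads to two questions:

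(i) for a density of random matrix type, does the nature of its two edges decide whether it is the {\it mdos} of non-interacting subunits,

(ii) if it is not such an {\it mdos}, how large must $V$ be, however the Hilbert space is split?

We answer both for densities on one interval with a smooth positive profile, each edge being soft (square root) or hard (inverse square root). Such a density is a nontrivial convolution exactly when both edges are soft. With a hard edge, the least possible $\|V\|$ in a bipartition is asymptotically bounded below by a constant times the smaller of the two bandwidths. The proofs cover a wider range of edge exponents, given in section II.

The closest work in physics is that of Loizeau and Sels \cite{ls}. They posed the search for subsystems as a deconvolution problem, and found numerically that GOE spectra split into two parts with a small error and with peaked edges. Our results show that this behaviour is shared by all the densities above with two soft edges, and that it fails for square Wishart matrices.

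In probability theory the subject belongs to the arithmetic of distributions \cite{lo}. The factors of the uniform law were determined by Lewis \cite{lewis}, and a beta law whose parameters satisfy $a+b<2$ is known to be indecomposable \cite{eom}. The square Wishart density is a beta law with $a+b=2$, so it just escapes that criterion. We are not aware of an earlier treatment of this borderline case, of the lower bound on $V$, or of a decomposition theorem for arbitrary smooth profiles.

Our approach uses the complex zeros of the partition function, which the subunits must share among themselves, as in the classical factorizations of the uniform law. Section II states the results and locates the zeros. Section III shows that the zeros tie the two edges of each subunit together, and that a hard edge is incompatible with this tie. Section IV builds subunits from sparse sets of zeros. Section V applies the results to the standard ensembles.

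\section{Many body density of states and its partition function}

\subsection{Definitions and results}

For $a,b>0$, let $\mathcal D(a,b)$ be the class of probability densities which, after an affine change of the energy, have the form
\begin{equation}
\rho(x)=h(x)\,x^{a-1}(1-x)^{b-1},\qquad 0<x<1,
\label{class}
\end{equation}
with $h$ infinitely differentiable and strictly positive on $[0,1]$. A soft edge has exponent $3/2$ and a hard edge has exponent $1/2$. Until section V we use the normalization (\ref{class}).

A law is {\it decomposable} if it is the convolution of two probability measures, neither of them a point mass. The {\it bandwidth} $\wid\mu$ is the length of the smallest interval containing the support of $\mu$.

We write $d_\infty(\mu,\nu)$ for the least $\epsilon$ such that $\mu$ and $\nu$ can be coupled with $|X-Y|\le\epsilon$. It equals the uniform distance between the quantile functions. For the normalized eigenvalue distributions of two matrices of the same size, it is the largest difference between corresponding ordered eigenvalues.

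\medskip\noindent{\bf Theorem 1.} {\it Let $\rho\in\mathcal D(a,b)$ with $a+b\le2$ and $(a,b)\ne(1,1)$. Then $\rho$ is indecomposable. Moreover, there is $c=c(\rho)>0$ such that
\begin{equation}
d_\infty(\rho,\mu*\nu)\ \ge\ c\,\min(\wid\mu,\wid\nu)
\label{lower}
\end{equation}
for all compactly supported probability measures $\mu,\nu$.}

\medskip
The linear dependence on the bandwidth is optimal, as one sees by taking $\mu=\rho$ and $\nu$ concentrated near $0$.

\medskip\noindent{\bf Theorem 2.} {\it Let $\rho\in\mathcal D(a,b)$ with $a,b>1$, and let $g\ge2$. For every sufficiently large integer $m$ there are probability densities $\rho_1,\dots,\rho_g$ with
\[
\rho=\rho_1*\cdots*\rho_g .
\]
For $j<g$, the density $\rho_j$ is supported on $[0,1/m_j]$, where $m_j=2^{j-1}m$, and has a positive lower bound there. The density $\rho_g$ is supported on $[0,\ell]$, where $\ell=1-\sum_{j<g}1/m_j$, and satisfies $\rho_g(x)\ge c\,x^{a-1}(\ell-x)^{b-1}$ there for some $c>0$.}

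\medskip
For $a,b\in\{1/2,3/2\}$ exactly one of the theorems applies, and this answers question (i).

\subsection{Zeros of the partition function}

For a positive measure $\mu$ let $Z_\mu(s)=\int e^{-sx}\,{\rm d}\mu(x)$. Convolution of measures corresponds to multiplication of partition functions. If $\mu$ is a compactly supported probability measure, $Z_\mu$ is entire of exponential type, and its zeros are non-real and come in conjugate pairs.

By Titchmarsh's theorem \cite{tit}, the number of zeros of $Z_\mu$ in $|s|\le r$, with multiplicity, is
\begin{equation}
\frac{\wid\mu}{\pi}\,r+o(r).
\label{titch}
\end{equation}
The theorem is stated there for integrable densities. It extends to measures on convolving with the uniform law on $[0,1]$, which adds the zeros $2\pi ik$, $k\neq0$.

Throughout, $\langle s\rangle=1+|s|$, and $\Delta_F(s)$ is the smaller of $1$ and the distance from $s$ to the zeros of $F$. The letters $c,C$ denote positive constants that may change from line to line. For the density (\ref{class}) we put $Z=Z_\rho$ and
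\[
A=\Gamma(a)h(0),\quad B=\Gamma(b)h(1),\quad \kappa=b-a,\quad
\Omega(s)=\langle s\rangle^{-a}+e^{-\Re s}\langle s\rangle^{-b}.
\]
The next lemma is standard endpoint asymptotics. We prove it because we need its uniformity.

\medskip\noindent{\bf Lemma 1.} {\it (a) For $|s|\ge1$ and $0\le\arg s\le\pi$,
\begin{equation}
Z(s)=As^{-a}+Be^{i\pi b}e^{-s}s^{-b}+O\big(\Omega(s)/|s|\big).
\label{asy}
\end{equation}
(b) There is $R$ such that the zeros of $Z$ in $|s|\ge R$ are simple, and those in the upper half plane form a sequence $s_n$, $n\ge n_0$, with
\begin{equation}
s_n=i\pi\Big(2n+1+\frac{a+b}2\Big)+\log\frac BA-\kappa\log(2\pi n)+O\Big(\frac{\log n}{n}\Big).
\label{zeros}
\end{equation}
(c) We have $|Z|\le C\,\Omega\,\Delta_Z$ everywhere, and $|Z|\ge c\,\Omega\,\Delta_Z$ for $|s|\ge R$.

The constants are uniform over any family in which $a$, $b$, $A^{\pm1}$, $B^{\pm1}$, $h$ and each derivative of $h$ stay bounded. No lower bound on $a$, $b$ or $h$ is required.}

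\medskip\noindent{\it Proof.} Fix an integer $n\ge\max(a,b)+2$, and let $h_0$ be the polynomial of degree less than $2n$ such that $h-h_0$ vanishes to order $n$ at both endpoints. After $n-1$ integrations by parts, the contribution of $h-h_0$ is $O((1+e^{-\Re s})|s|^{1-n})$, which is within the stated error.

For $h_0$, deform $[0,1]$ into two parallel rays starting at $0$ and $1$. Their direction is $e^{-i\pi/4}$ if $\Re s\ge0$ and $e^{-3i\pi/4}$ otherwise. Along them $|e^{-sx}|$ decays at a rate at least $|s|/\sqrt2$. On the first ray $h_0(x)(1-x)^{b-1}=h(0)+O(|x|\langle x\rangle^C)$, which gives $As^{-a}+O(|s|^{-a-1})$. On the second ray $1-x=e^{i\pi}(x-1)$, and the same computation gives the second term of (\ref{asy}). The errors involve $\Gamma(a+1)$ and $\Gamma(b+1)$, so they stay bounded as $a,b\to0$. This proves (a).

Put $\phi(s)=s+\kappa\log s-\log(B/A)-i\pi b$. Then (a) reads
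\[
Z(s)=As^{-a}\Big[1+e^{-\phi}+O\big((1+|e^{-\phi}|)/|s|\big)\Big],\qquad \phi'(s)=1+\kappa/s .
\]
For each large $n$ the equation $\phi(s)=i\pi(2n+1)$ has exactly one large solution, and iteration shows that it has the expansion (\ref{zeros}). Surround these solutions by discs of radius $1$. For large $|s|$ outside the discs, $|1+e^{-\phi}|\ge c(1+|e^{-\phi}|)$, and hence $|Z|\ge c\,\Omega$. By Rouch\'e's theorem each disc contains one simple zero $s_n$, at distance $O(1/n)$ from its centre. This proves (b).

The function $\Omega$ varies by a bounded factor on discs of fixed radius. The lower bound in (c) therefore extends into the discs, by the minimum principle for $Z(s)/(s-s_n)$. The upper bound follows from $|Z|\le C\Omega$ and Cauchy's estimate $|Z'|\le C\Omega$. \hfill$\square$

\medskip
One consequence is immediate. By (\ref{titch}), a factor of $\rho$ that is not a point mass has infinitely many zeros, and by Lemma 1 only finitely many zeros of $Z$ are multiple. Thus no two nontrivial subunits of a density in $\mathcal D(a,b)$ can have the same {\it sdos}.

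\section{Hard edge}

We now prove Theorem 1. After a reflection we may assume $a\le b$, so that $a<1$.

\subsection{Absence of non-interacting subunits}

Suppose $\rho=\mu_1*\mu_2$ with neither factor a point mass. Both factors have compact support. Translate them in opposite directions so that the smallest interval supporting $\mu_j$ is $[0,\delta_j]$. Then $\delta_j>0$ and $\delta_1+\delta_2=1$.

The partition functions measured from the lower and upper edges are
\[
L_j(s)=Z_{\mu_j}(s),\qquad R_j(s)=e^{-\delta_js}Z_{\mu_j}(-s).
\]
They decrease on the positive axis, and as $s\to+\infty$ eq.~(\ref{asy}) gives
\begin{equation}
L_1L_2\sim As^{-a},\qquad R_1R_2\sim Bs^{-b}.
\label{LR}
\end{equation}

{\it Step 1: magnifying the edges.} Let $\lambda_j^s$ be the image of $\mu_j/L_j(s)$ under $x\mapsto sx$. Let $\chi_j^s$ be the image of $\mu_j/R_j(s)$ under $x\mapsto s(\delta_j-x)$. These are measures on $[0,\infty)$, with partition functions $L_j(st)/L_j(s)$ and $R_j(st)/R_j(s)$ at $t>0$.

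By monotonicity, the first ratio lies between $1$ and $Z(st)/Z(s)$, which tends to $t^{-a}$. The second is bounded in the same way. Hence every sequence $s\to\infty$ has a subsequence along which the four measures converge vaguely, to limits $\lambda_j$ and $\chi_j$. Since the bounds hold at every $t>0$, the partition functions converge locally uniformly in $\Re t>0$. All four limiting partition functions equal $1$ at $t=1$, and
\begin{equation}
Z_{\lambda_1}(t)Z_{\lambda_2}(t)=t^{-a},\qquad\text{that is,}\qquad
\lambda_1*\lambda_2=\frac{x^{a-1}}{\Gamma(a)}\,{\rm d}x .
\label{ll}
\end{equation}

{\it Step 2: pairing opposite edges.} This step is the argument behind the classical criterion $a+b<2$. The lower edge of $\mu_1$ and the upper edge of $\mu_2$ add up to the interior point $\delta_2$, near which $\rho$ is bounded. Computing the $\rho$-mass within $\epsilon/s$ of that point, we find for every $\epsilon>0$ and all large $s$ that
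\begin{equation}
sL_1(s)R_2(s)\;(\lambda_1^s\otimes\chi_2^s)\{|x-y|<\epsilon\}\le C\epsilon,
\label{cross}
\end{equation}
with $C$ independent of $\epsilon$.

If $sL_1R_2\to\infty$ along some sequence, a subsequential limit $\lambda_1\otimes\chi_2$ vanishes on all the open sets $\{|x-y|<\epsilon\}$. This is impossible, because it is a nonzero measure. So $sL_1R_2$ is bounded, and likewise $sL_2R_1$. By (\ref{LR}) their product is asymptotic to $AB\,s^{2-a-b}$. This settles the case $a+b<2$.

From now on $a+b=2$. Both quantities are then also bounded away from zero. Fix a subsequence as in Step 1. Its limits satisfy
\begin{equation}
c\le t\,Z_{\lambda_1}(t)Z_{\chi_2}(t)\le C\quad(t>0),\qquad
(\lambda_1\otimes\chi_2)\{|x-y|<\epsilon\}\le C\epsilon\quad(\epsilon>0),
\label{two}
\end{equation}
and the same holds with the indices exchanged.

{\it Step 3: the lower edge of a subunit determines its upper edge.} Fix $j$. By Hadamard's factorization,
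\[
\Lambda(s):=(\log Z_{\mu_j})''(s)=-\sum_z\frac1{(s-z)^2},
\]
where $z$ runs over the zeros of $Z_{\mu_j}$. These are among the zeros of $Z$. By (\ref{zeros}), their ordinates stay away from $0$, a bounded number of them lie in any unit interval, and
\[
\Re z=\log(B/A)-\kappa\log|\Im z|+\epsilon_z ,
\]
where $\epsilon_z$ is bounded and tends to $0$ as $|z|\to\infty$.

For large $s>0$ put $s'=s+2\log(B/A)-2\kappa\log s$, and write $\Im z=s\tau_z$. Uniformly in $z$, both $s+\bar z$ and $s'-z$ equal $s(1-i\tau_z)(1+o(1))$. The choice of $s'$ removes the term $\log s$ from their difference:
\[
(s+\bar z)-(s'-z)=-2\kappa\log|\tau_z|+2\epsilon_z .
\]
Since the zeros are invariant under conjugation,
\begin{align*}
s^2\big[\Lambda(-s)-\Lambda(s')\big]
&=s^2\sum_z\Big[\frac1{(s'-z)^2}-\frac1{(s+\bar z)^2}\Big]\\
&=\frac1s\sum_z\frac{-4\kappa\log|\tau_z|+4\epsilon_z}{(1-i\tau_z)^3}\,(1+o(1)).
\end{align*}

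By (\ref{titch}), the measure with mass $1/s$ at each $\tau_z$ converges vaguely to $\delta_j\,{\rm d}\tau/2\pi$. The ranges of very small and very large $|\tau_z|$ contribute uniformly little, by the stated properties of the ordinates. Therefore
\begin{equation}
s^2\big[\Lambda(-s)-\Lambda(s')\big]\longrightarrow
-\frac{2\kappa\delta_j}{\pi}\int_{-\infty}^{\infty}\frac{\log|\tau|}{(1-i\tau)^3}\,{\rm d}\tau=\kappa\delta_j .
\label{link}
\end{equation}
The integral equals $-\pi/2$, as follows on differentiating $\int\log|\tau|\,\Re(v-i\tau)^{-1}{\rm d}\tau=\pi\log v$ twice at $v=1$.

Replace $s$ by $st$ in (\ref{link}) and pass to the limit along our subsequence. We have $(st)'/s\to t$, and the convergence in Step 1 is locally uniform. Hence
\[
(\log Z_{\chi_j})''(t)-(\log Z_{\lambda_j})''(t)=\kappa\delta_j/t^2 .
\]
Integration gives $Z_{\chi_j}(t)=t^{-\kappa\delta_j}e^{c_j(t-1)}Z_{\lambda_j}(t)$ for some real $c_j$.

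By (\ref{ll}) and the first bound in (\ref{two}), the function $t^{1-a-\kappa\delta_j}e^{c_j(t-1)}$ is bounded above and away from zero on $(0,\infty)$. Thus $c_j=0$ and $\kappa\delta_j=1-a$. Inverting the transform, we see that $\chi_j$ has the density
\begin{equation}
r_j(y)=\frac1{\Gamma(1-a)}\int_{x<y}(y-x)^{-a}\,{\rm d}\lambda_j(x).
\label{frac}
\end{equation}

{\it Step 4: a logarithmic divergence.} The function $r_2$ is lower semicontinuous. Divide the second bound in (\ref{two}) by $2\epsilon$ and let $\epsilon\to0$. Fatou's lemma gives $\int r_2\,{\rm d}\lambda_1<\infty$, and in the same way $\int r_1\,{\rm d}\lambda_2<\infty$. Adding these and using (\ref{frac}),
\[
\iint_{x\ne y}|x-y|^{-a}\,{\rm d}\lambda_1(x)\,{\rm d}\lambda_2(y)<\infty .
\]
The diagonal carries no mass, since a common atom of $\lambda_1$ and $\lambda_2$ would produce an atom in (\ref{ll}). As $|x-y|\le x+y$, the double integral is at least
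\[
\iint(x+y)^{-a}\,{\rm d}\lambda_1(x)\,{\rm d}\lambda_2(y)=\frac1{\Gamma(a)}\int_0^\infty\frac{{\rm d}v}{v}=\infty .
\]
This contradiction shows that $\rho$ is indecomposable.

\subsection{Lower bound on the distance}

Suppose (\ref{lower}) fails for every $c$. Then there are $\mu_n,\nu_n$ with
\[
0<\delta_n:=\wid\nu_n\le\wid\mu_n,\qquad
\epsilon_n:=d_\infty(\rho,\mu_n*\nu_n)=o(\delta_n).
\]
Translate them so that the smallest interval supporting $\nu_n$ is $[0,\delta_n]$. The extreme points of the support of $\mu_n$ are then within $\epsilon_n$ of $0$ and $1-\delta_n$. In particular $\limsup\delta_n\le1/2$ and $\epsilon_n\to0$.

If $\delta_n\to\delta>0$ along a subsequence, weak limits give $\rho=\mu*\nu$, with $\mu$ supported in $[0,1-\delta]$ and $\nu$ in $[0,\delta]$. Neither can be a point mass, since the other is too narrow to be a translate of $\rho$. This has just been excluded, so $\delta_n\to0$.

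Rescale $\nu_n$ to $[0,1]$ and take a subsequential weak limit $\nu$. For real $s$, the ratio $Z_{\mu_n}(s)Z_{\nu_n}(s)/Z(s)$ lies between $e^{-|s|\epsilon_n}$ and $e^{|s|\epsilon_n}$. Hence, for $t>0$,
\[
A^{-1}\delta_n^{-a}Z_{\mu_n}(t/\delta_n)\longrightarrow t^{-a}/Z_\nu(t).
\]
The left side is the partition function of a positive measure on $[-\epsilon_n/\delta_n,\infty)$. By the continuity theorem for Laplace transforms \cite{feller}, the limit is the partition function of a positive measure $\lambda$ on $[0,\infty)$. The upper edge similarly gives a positive measure $\chi$ on $[0,\infty)$. By analytic continuation,
\begin{equation}
Z_\lambda(t)\,Z_\nu(t)=t^{-a},\qquad Z_\chi(t)\,e^{-t}Z_\nu(-t)=t^{-b}\qquad(\Re t>0).
\label{both}
\end{equation}

The first identity says that $\lambda*\nu=x^{a-1}{\rm d}x/\Gamma(a)$, so $0$ lies in the support of $\nu$. The second shows in the same way that $1$ does. Together they also show that every zero of $Z_\nu$ is purely imaginary. Hadamard's factorization then gives $Z_\nu(s)=e^{-x_*s}\prod_k(1+s^2/y_k^2)$ with $x_*$ real. So $\nu$ is symmetric about $x_*$, and necessarily $x_*=1/2$. For small $\epsilon$ it follows that
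\[
(\lambda*\nu)[1-\epsilon,1+\epsilon]\ \ge\ \lambda[0,\epsilon]\,\nu[1-\epsilon,1]
=\lambda[0,\epsilon]\,\nu[0,\epsilon]\ \ge\ (\lambda*\nu)[0,\epsilon]=\frac{\epsilon^a}{\Gamma(a+1)} .
\]
The left side is $O(\epsilon)$, while $a<1$. This contradiction completes the proof of Theorem 1. \hfill$\square$

\section{Soft edges}

An increasing power law on the half line remains positive when it is deconvolved by a system of two equally weighted levels. For $\rho$ itself an exact two level factor is not available in general, since its zeros would form an exact arithmetic progression. We therefore construct subunits that are close to two level systems and whose zeros are exactly zeros of $Z$. We then show that what remains of $\rho$ is positive.

\subsection{The narrow subunits}

\noindent{\bf Lemma 2.} {\it Let $\rho\in\mathcal D(a,b)$. For every large integer $m$ there is a probability density $p_m$ on $[0,1]$, with $\inf p_m>0$, whose partition function $P_m$ has the following properties as $m\to\infty$.

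(a) Its zeros are simple and can be labelled $\sigma_k$, $k\in\mathbb Z$, so that $Z(m\sigma_k)=0$ and $\sup_k|\Im\sigma_k-\pi(2k+1)|\to0$.

(b) $P_m(s)\to(1+e^{-s})/2$ locally uniformly.

(c) There are positive numbers $\eta_m\to0$ and constants independent of $m$ such that
\[
|P_m(s)|\ge c\,\Delta_{P_m}(s)\langle s\rangle^{-\eta_m}\quad(\Re s\ge0),\qquad
P_m(\xi)\le C\langle\xi\rangle^{-\eta_m}\quad(\xi\ge0).
\]

(d) If $\xi_m\to+\infty$, then $P_m(\xi_m(1+it))/P_m(\xi_m)\to1$ locally uniformly in real $t$.

The same properties hold for the reflected pair $\rho(1-x)$, $p_m(1-x)$.}

\medskip\noindent{\it Proof.} We first fix $\alpha\in(0,1/4]$ and let $m\to\infty$. In Steps 1 and 2 the constants may depend on $\alpha$.

{\it Step 1: a density with nearly the right zeros.} Let $r=\lfloor m(1+\alpha)/2\rfloor$. For $k\ge0$ put $\sigma_k=s_{mk+r}/m$ and $\sigma_{-k-1}=\bar\sigma_k$. By (\ref{zeros}), $\sigma_k\to i\pi(2k+1+\alpha)$ for each $k\ge0$, and the imaginary parts converge uniformly in $k$. Moreover, for $k\ge2$ and uniformly in $m$,
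\begin{equation}
\sigma_k=i\pi(2k+1+\alpha_m)+\tau_m-\frac\kappa m\log(2\pi k)+O\Big(\frac{\log k}k\Big),
\label{sig}
\end{equation}
where
\[
\alpha_m=\frac{2r+1+(a+b)/2}m-1\to\alpha,\qquad
\tau_m=\frac{\log(B/A)-\kappa\log m}m\to0 .
\]

Set $a'=\alpha_m-\kappa/(2m)$ and $b'=\alpha_m+\kappa/(2m)$, and define $\theta$ by $e^\theta\,\Gamma(b')/\Gamma(a')=e^{\tau_m}$. Then $a',b'\to\alpha$ and $\theta\to0$. Consider the probability density
\[
w(x)=\mathcal N e^{\theta x}\Big(\frac{\sin\pi x}{x(1-x)}\Big)^{\alpha-1}x^{a'-1}(1-x)^{b'-1},
\]
with normalizing constant $\mathcal N$ and partition function $W$. It belongs to $\mathcal D(a',b')$, and its amplitudes satisfy $B'/A'=e^{\tau_m}$. The expansion (\ref{zeros}) for its zeros is therefore exactly the right side of (\ref{sig}).

As $m\to\infty$, $w$ converges in $L^1$ to a multiple of $(\sin\pi x)^{\alpha-1}$. By a classical beta integral \cite{dlmf}, the partition function of this limit is
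\[
\frac{e^{-s/2}\;\Gamma\big(\frac{1+\alpha}2\big)^2}
{\Gamma\big(\frac{1+\alpha}2+\frac{is}{2\pi}\big)\,\Gamma\big(\frac{1+\alpha}2-\frac{is}{2\pi}\big)} .
\]
Its zeros are simple and are the points $\pm i\pi(2k+1+\alpha)$, $k\ge0$.

We apply Hurwitz's theorem to the bounded zeros of $W$ and Lemma 1 to the large ones. For large $m$, all zeros of $W$ are simple. They can be labelled $\zeta_k$, $k\in\mathbb Z$, with $\zeta_{-k-1}=\bar\zeta_k$, so that $\epsilon_k=|\sigma_k-\zeta_k|$ tends to $0$ for each $k$ and is at most $C\log(2+|k|)/\langle k\rangle$. By dominated convergence,
\begin{equation}
\|\epsilon\|_2^2=\sum_k\epsilon_k^2\to0,\qquad \sum_k\epsilon_k\langle k\rangle^{-\alpha/2}\to0 .
\label{small}
\end{equation}
In particular, for large $m$ the ordinates of both $\sigma_k$ and $\zeta_k$ are within $1$ of $\pi(2k+1)$.

{\it Step 2: moving the zeros.} Small displacements of zeros are a familiar device in the theory of functions of sine type \cite{levin}. Here we must also preserve positivity. Let
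\[
Q(s)=\prod_k\frac{s-\sigma_k}{s-\zeta_k},
\]
and let $k(s)$ be an index minimizing $|\Im s-\pi(2k+1)|$. For every other $k$, both $|s-\zeta_k|$ and $|s-\sigma_k|$ are at least $2|k-k(s)|$. The Cauchy--Schwarz inequality then gives, uniformly in $s$,
\begin{equation}
Q(s)=\frac{s-\sigma_{k(s)}}{s-\zeta_{k(s)}}\,\big(1+O(\|\epsilon\|_2)\big).
\label{Q}
\end{equation}

The partial product over $-n\le k<n$ has the partial fraction expansion $1+\sum_k\beta_{k,n}/(s-\zeta_k)$. The estimate just used gives $|\beta_{k,n}|\le2\epsilon_k$, and each $\beta_{k,n}$ has a limit $\beta_k$ as $n\to\infty$.

The function $W(s)/(s-\zeta_k)$ is the Laplace transform of
\[
w_k(x)=\int_0^xe^{\zeta_k(x-y)}w(y)\,{\rm d}y ,
\]
which vanishes for $x\ge1$ because $W(\zeta_k)=0$. Estimate the integral directly where $y$ is within $1/|\zeta_k|$ of $0$ or $1$, and integrate by parts elsewhere. For large $m$ this yields
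\[
\sup|w_k|\le Ce^{|\Re\zeta_k|}\,|\zeta_k|^{-\min(a',b')}\le C\langle k\rangle^{-\alpha/2},
\]
since $|\Re\zeta_k|\le C+(|\kappa|/m)\log\langle k\rangle$.

Letting $n\to\infty$, we find that $WQ$ is the Laplace transform of $w+\tilde w$, where $\tilde w=\sum_k\beta_kw_k$. This function is real by conjugation symmetry, and $\sup|\tilde w|\to0$ by (\ref{small}). On the other hand, $w$ has a positive lower bound independent of $m$. For large $m$, therefore,
\[
p_m=(w+\tilde w)/Q(0)
\]
is a probability density with $\inf p_m>0$. Its partition function $P_m=WQ/Q(0)$ has exactly the simple zeros $\sigma_k$.

{\it Step 3: letting $\alpha$ tend to zero.} By a diagonal choice, let $\alpha=\alpha(m)\to0$ so slowly that the conclusions above hold for all large $m$ and each of the quantities
\[
|a'-\alpha|,\quad|b'-\alpha|,\quad|\theta|,\quad\|\epsilon\|_2,\quad\sup|\tilde w|,\quad
\sup_{k\ge0}|\Im\sigma_k-\pi(2k+1+\alpha)|
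\]
is at most $\alpha^2$. This gives (a).

The normalization of $w$ gives $\mathcal N=O(\alpha)$ and $A'+B'=1+O(\alpha)$. Also $B'/A'\to1$, so $A',B'\to1/2$. Both $w$ and $p_m$ thus converge weakly to the law with mass $1/2$ at $0$ and at $1$, which proves (b).

The densities $w$ now form a uniform family in the sense of Lemma 1. Write $\Omega'$ for their envelope $\Omega$. Then $|W|$ is comparable to $\Omega'\Delta_W$ for $|s|\ge R$, with constants independent of $m$. The same holds for $|s|\le R$, because $W$ converges to $(1+e^{-s})/2$, whose zeros are simple. By (\ref{Q}), $|Q|$ is comparable to $\Delta_{P_m}/\Delta_W$. Hence $|P_m|$ is comparable to $\Omega'\Delta_{P_m}$, and (c) follows with $\eta_m=a'$.

For $s=\xi_m(1+it)$ as in (d), Lemma 1 gives $W(s)=A's^{-a'}(1+o(1))$ and $\Delta_W(s)=1$ for large $m$. Then $Q(s)\to1$ by (\ref{Q}), and (d) follows from $a'\to0$.

Reflection replaces $W(s)$ by $e^{-s}W(-s)$ and $Q(s)$ by $Q(-s)$. The arguments of this step apply to these as well, with $b'$ in place of $a'$. \hfill$\square$

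\subsection{The remaining subunit}

We now prove Theorem 2. For $j<g$ let $\rho_j(x)=m_j\,p_{m_j}(m_jx)$, and put
\[
\Pi(s)=\prod_{j<g}P_{m_j}(s/m_j),\qquad D(s)=Z(s)/\Pi(s).
\]
By Lemma 2(a), the zeros of $\Pi$ have ordinates $\pi m\,[\,2^{j-1}(2k+1)+o(1)\,]$, uniformly in $j$ and $k$. The integers $2^{j-1}(2k+1)$ are distinct and nonzero. For large $m$ the ordinates are therefore at least $3m$ from each other and from $0$. The zeros of $\Pi$ are then simple, and since they are zeros of $Z$, the function $D$ is entire.

{\it Step 1: support.} At most one zero $\omega$ of $\Pi$ lies within distance $m$ of a given point $s$. If there is one, then $\Delta_Z(s)\le\min(1,|s-\omega|)$ and $\prod_j\Delta_{P_{m_j}}(s/m_j)\ge c|s-\omega|/m$. If there is none, that product is at least $c$. Lemmas 1(c) and 2(c) thus give, for $\Re s\ge0$,
\begin{equation}
|D(s)|\le C\,\Omega(s)K(s)\prod_{j<g}\langle s/m_j\rangle^{\eta_{m_j}},\qquad
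K(s)=1+\sum_{\omega:\,|s-\omega|<m}\frac m{1+|s-\omega|},
\label{Dbound}
\end{equation}
with $C$ independent of $m$.

Write $\min(a,b)=1+3\gamma$ with $\gamma>0$, and take $m$ so large that $\sum_j\eta_{m_j}\le\gamma$. For each such $m$ we have $D(s)=O(\langle s\rangle^{-1-2\gamma})$ in $\Re s\ge0$. Hence
\[
u(x)=\frac1{2\pi i}\int_{\Re s=\xi}D(s)e^{sx}\,{\rm d}s
\]
is a real continuous function that does not depend on $\xi\ge0$. Letting $\xi\to\infty$ shows that $u(x)=0$ for $x\le0$.

The same construction for the reflected densities produces $e^{-\ell s}D(-s)$ and $u(\ell-x)$. So $u$ is supported in $[0,\ell]$. Fourier inversion gives $\int u=D(0)=1$ and $\rho=\rho_1*\cdots*\rho_{g-1}*u$.

It remains to prove that $u(x)\ge c\,x^{a-1}$ on $(0,1/2]$ for large $m$. The reflected estimate then covers the rest of $(0,\ell)$, and we can take $\rho_g=u$.

For $0<x\le1/2$ put $\xi=1/x$ and $z=1+it$, and define
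\begin{equation}
U_m(x):=\xi^{a-1}\,\Pi(\xi)\,u(x)
=\frac1{2\pi}\int_{-\infty}^\infty\xi^aZ(\xi z)\,\frac{\Pi(\xi)}{\Pi(\xi z)}\,e^z\,{\rm d}t .
\label{U}
\end{equation}
Since $0<\Pi(\xi)\le1$, it is enough to show that $\liminf_m\inf_xU_m(x)>0$.

{\it Step 2: tails of the integral.} As $\xi\ge2$, we have $\xi^a\Omega(\xi z)\le C|z|^{-\min(a,b)}$. Also $\langle\xi z/m_j\rangle\le|z|\langle\xi/m_j\rangle$. By (\ref{Dbound}) and the upper bound in Lemma 2(c), the integrand in (\ref{U}) is at most $C|z|^{-1-2\gamma}K(\xi z)$ in modulus. We claim that, uniformly in $m$ and $\xi$,
\begin{equation}
\int_{-T}^TK(\xi z)\,{\rm d}t\le CT\log T\qquad(T\ge2).
\label{Kint}
\end{equation}

Only zeros with $3m\le|\Im\omega|\le\xi T+m$ contribute. There are none unless $2m\le\xi T$, and in that case there are at most $\xi T/m$. Each contributes at most
\[
\frac{Cm}\xi\,\log\Big(2+\frac m{1+|\xi-\Re\omega|}\Big).
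\]
If $\Re\omega\le\xi/2$, the fraction inside the logarithm is at most $T$. Otherwise (\ref{zeros}) gives $\xi\le2\Re\omega\le C\log(\xi T)$, so that $\xi\le C\log T$ and $m\le CT\log T$. In both cases the logarithm is $O(\log T)$, which proves (\ref{Kint}).

Summing over dyadic ranges, the part of (\ref{U}) with $|t|\ge T$ is $O(T^{-\gamma})$, uniformly in $m$ and $x$. We may therefore pass to the limit under the integral whenever the integrand converges locally uniformly.

{\it Step 3: positivity.} Take any sequence of pairs $(m,x)$ with $m\to\infty$. Along a subsequence, $x\to x_0\in[0,1/2]$ and $mx\to y\in[0,\infty]$. We show that $U_m(x)$ then has a positive limit. The argument of $P_{m_j}$ in $\Pi(\xi z)$ is $z/(2^{j-1}mx)$, and there are three cases.

If $x_0>0$, then $y=\infty$, and $\Pi(\xi)/\Pi(\xi z)\to1$ by Lemma 2(b). Laplace inversion gives $U_m(x)\to x_0^{1-a}\rho(x_0)>0$.

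If $x_0=0$ and $y$ is $\infty$ or $0$, the ratio again tends to $1$, by Lemma 2(b) or 2(d) respectively. Now $\xi^aZ(\xi z)\to Az^{-a}$. The formula
\[
\frac1{2\pi}\int_{-\infty}^\infty z^{-a}e^{vz}\,{\rm d}t=\frac{v_+^{a-1}}{\Gamma(a)},\qquad v_+=\max(v,0),
\]
gives $U_m(x)\to A/\Gamma(a)>0$.

If $x_0=0$ and $0<y<\infty$, the ratio tends to $\Pi_0(1/y)/\Pi_0(z/y)$, where
\[
\Pi_0(s)=\prod_{j<g}\frac{1+e^{-s/2^{j-1}}}2=2^{1-g}\,\frac{1-e^{-2s}}{1-e^{-\delta s}},\qquad\delta=2^{2-g}.
\]
Expanding $1/(1-e^{-2z/y})$ as a geometric series, we obtain
\[
U_m(x)\longrightarrow\frac{2^{g-1}A\,\Pi_0(1/y)}{\Gamma(a)}
\sum_{k\ge0}\left[\Big(1-\frac{2k}y\Big)_+^{a-1}-\Big(1-\frac{2k+\delta}y\Big)_+^{a-1}\right].
\]
Because $a>1$, every term is nonnegative and the first is positive.

Thus every sequence has a subsequence along which $U_m(x)$ has a positive limit. This gives $\liminf_m\inf_xU_m(x)>0$ and completes the proof of Theorem 2. \hfill$\square$

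\section{Wishart, Gaussian and Brownian ensembles}

We return to Hamiltonians. For a Hermitian matrix $H$, let $\mu_H$ be its normalized eigenvalue distribution, and write $\wid H=\wid\mu_H$. A choice of subunits amounts to a unitary change of basis that brings $H$ to the form (\ref{ham}). The following statement answers question (ii); $\|V\|$ is the operator norm.

\medskip\noindent{\bf Corollary.} {\it Let $\rho\in\mathcal D(a,b)$ with $a,b\in\{1/2,3/2\}$, and put $\epsilon_H=d_\infty(\mu_H,\rho)$.

(a) If $\rho$ has a hard edge, every choice of two subunits, of any dimensions, satisfies
\[
\|V\|\ \ge\ c(\rho)\,\min\big(\wid\mathcal H^{(1)},\wid\mathcal H^{(2)}\big)-\epsilon_H .
\]

(b) If both edges are soft and $H$ has size $N^g$, there is a choice of $g$ subunits of dimension $N$ with
\[
\|V\|\ \le\ \epsilon_H+C(\rho,g)\,N^{-2/3}.
\]
The matrices $\mathcal H^{(j)}$ do not depend on $H$, and their eigenvalue distributions converge as $N\to\infty$ to absolutely continuous laws.}

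\medskip\noindent{\it Proof.} Weyl's inequality gives $d_\infty(\mu_H,\mu_{\mathcal H^{(1)}}*\mu_{\mathcal H^{(2)}})\le\|V\|$. Part (a) now follows from (\ref{lower}) and the triangle inequality.

For (b), fix one decomposition from Theorem 2. Let $\mathcal H^{(j)}$ be diagonal, with the quantiles of $\rho_j$ at $1/N,2/N,\dots,1$ as its entries. By the lower bounds in Theorem 2, a subinterval of length $v$ of the support of $\rho_j$ has mass at least $cv^{3/2}$. Hence $d_\infty(\mu_{\mathcal H^{(j)}},\rho_j)\le CN^{-2/3}$.

The distance $d_\infty$ is subadditive under convolution. The ordered eigenvalues of $H$ and of $\sum_j\mathcal H^{(j)}$ therefore differ by at most $\epsilon_H+CN^{-2/3}$. The unitary that matches their ordered eigenbases gives the bound. \hfill$\square$

\medskip
The quantile function of $\rho$ is continuous on $[0,1]$. So $\epsilon_H\to0$ whenever $\mu_H\to\rho$ weakly and the extreme eigenvalues converge to the edges. Both conditions hold almost surely for the real and complex Wishart and Gaussian ensembles \cite{bs}.

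\subsection{Stationary Wishart ensembles}

Let $H=X^\dagger X/M'$, where $X$ is an $M'\times M$ matrix of independent standard Gaussians, $M\le M'$ and $M/M'\to q\in(0,1]$. The limiting density is the Marchenko--Pastur law
\[
\rho^{(q)}(e)=\frac{\sqrt{(e-e_-)(e_+-e)}}{2\pi q\,e},\qquad e_\pm=(1\pm\sqrt q)^2 .
\]
For $q<1$ it lies in $\mathcal D(3/2,3/2)$, and is the {\it mdos} of any number of non-interacting subunits. For $q=1$ it lies in $\mathcal D(1/2,3/2)$, so it is indecomposable and part (a) of the Corollary applies. The latter case includes the ensembles with fixed $M'-M$ considered in \cite{shukla}.

This family shows that the narrowness of the subunits in Theorem 2 cannot be avoided in general. If $\rho^{(q)}=\mu*\nu$, then (\ref{lower}) applied to $\rho^{(1)}$ bounds the smaller bandwidth by $C\,d_\infty(\rho^{(q)},\rho^{(1)})$. This tends to zero as $q\to1$.

\subsection{Stationary and Brownian Gaussian ensembles}

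The semicircle lies in $\mathcal D(3/2,3/2)$, so part (b) of the Corollary applies to the GOE and GUE. This agrees with the numerical findings of \cite{ls}, although our subunits need not be the ones found there.

Next let $H=H_0+\sqrt t\,G$. Here $H_0$ has a compactly supported limiting law $\mu_0$, and $G$ is an independent GOE or GUE matrix with limiting spectrum $[-2,2]$. The limiting density of $H$ was described by Biane \cite{biane}. Define
\[
v(y)=\inf\Big\{v\ge0:\int\frac{{\rm d}\mu_0(x)}{(y-x)^2+v^2}\le\frac1t\Big\},\qquad
\psi(y)=y+t\int\frac{(y-x)\,{\rm d}\mu_0(x)}{(y-x)^2+v(y)^2}.
\]
Then $\psi$ is a homeomorphism of the line, and the density at $\psi(y)$ is $v(y)/(\pi t)$.

Assume $\sqrt t>\wid\mu_0$. The set $\{v>0\}$ is then a single open interval containing the support of $\mu_0$. Put $I_k=\int(y-x)^k[(y-x)^2+v^2]^{-2}\,{\rm d}\mu_0(x)$. By the implicit function theorem, $v^2$ and $\psi$ are analytic on the closure of this interval, with
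\[
(v^2)'=-2I_1/I_0,\qquad \psi'=2t\,\big(v^2I_0+I_1^2/I_0\big).
\]
At the endpoints $I_1\ne0$. Hence $\psi'>0$ throughout, and $v^2$ has simple zeros at the endpoints.

The limiting density therefore belongs to $\mathcal D(3/2,3/2)$. By Theorem 2, it is the {\it mdos} of any number of non-interacting subunits as soon as $\sqrt t>\wid\mu_0$, whatever the shape of $\mu_0$.

\section{Conclusion}

We close by collecting what has been shown and what remains open.

For a density on one interval, with a smooth positive profile and soft or hard edges, the possibility of non-interacting subunits depends only on the edges. Two soft edges permit any number of subunits, no two of them identical. A hard edge permits none, and in the large size limit it forces an interaction at least proportional to the bandwidth of the narrower part of any bipartition. Square and rectangular Wishart ensembles fall on opposite sides of this division.

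The constant in Theorem 1 and the threshold for $m$ in Theorem 2 come from compactness arguments, and we have no numerical values for them. The theorems do not cover the exponents with $\min(a,b)\le1$ and $a+b>2$, or a general profile with $a=b=1$. Densities on several intervals, which can occur in a Brownian ensemble at small $t$, also remain to be classified.

\end{document}
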